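\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\dive}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Recovery of a bounded measurable conductivity in poroelasticity]{Recovery of a bounded measurable conductivity from one localized source in poroelasticity with constant shear modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the identification of the coefficients of the quasi-static Biot system from its response to a localized fluid source. The body is a Lipschitz domain with a known constant shear modulus $\mu$ and a drained boundary. Its clamped and traction-free parts meet at finitely many points in two dimensions; in three dimensions the traction-free part is flat, with an edge of finite length. One source control, fixed in advance, acts in an arbitrarily small subdomain for an arbitrarily short time, and only the fluid pressure there is recorded. We prove that this record determines the Lam\'e coefficient $\lambda$ and the ratio $s_0/\alpha^2$ of the storage to the squared Biot--Willis coefficient, all coefficients being merely bounded and measurable. It also determines a bounded measurable scalar conductivity, provided that $\alpha$ is known or constant and $\alpha/(\alpha^2+s_0(\lambda+2\mu))$ is locally Lipschitz. Among smooth media it determines $\lambda$, $\alpha$, $s_0$ and a full conductivity tensor, without the change-of-variables ambiguity of rigid media. When $\lambda,\alpha,s_0$ are known constants, we deduce that least-squares reconstructions by a locking-free scheme converge on $L^1$-compact classes of scalar conductivities.
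\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Biot's theory of consolidation \cite{Biot,Wang} describes a porous elastic solid whose deformation is coupled to the flow of a pore fluid. In subsurface applications the fluid conductivity is discontinuous on many scales and cannot be inspected directly. It is estimated from pumping tests, in which fluid is injected or withdrawn in a small region and the pressure is recorded.

Optimal control of the Biot system by fluid sources, with known coefficients, was studied in \cite{BS,KLS,Lee}. Lee \cite{Lee}, following Showalter \cite{Showalter}, eliminates the mechanical variables and obtains a parabolic equation for the pressure with a nonlocal \emph{effective mass}. He proves that this mass is coercive even at zero storage, analyzes a locking-free discretization, and computes controls supported in a small actuator. Estimating the coefficients leads to tracking problems of the same type \cite{HS}. Behind such computations lies the question of whether the localized control-to-state map determines the medium at all.

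For a rigid medium and steady boundary data this is Calder\'on's problem \cite{Calderon}. In the plane, bounded measurable scalar conductivities are determined \cite{AP}. In three dimensions the uniqueness theorems, such as \cite{SU,Haberman,CR}, assume some regularity, and uniqueness was recently shown to fail for bounded measurable conductivities \cite{OAI1}. Smooth anisotropic conductivities are determined only up to a change of variables \cite{OAI2}. For transient data see \cite{CK,KKL,HLOS}. These results also require regularity, and the change of variables remains an obstruction.

In elasticity, Imanuvilov, Uhlmann and Yamamoto \cite{IUY} recovered a regular $\lambda$ from partial Cauchy data when the shear modulus is constant. Smooth isotropic moduli are determined by full boundary data \cite{OAI3}. For a dynamic consolidation model, Bellassoued and Riahi \cite{BR} proved stability estimates whose data include the state in the whole body at one instant. We know of no published global uniqueness theorem for the quasi-static Biot system with localized hydraulic data.

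In this work we show that the effective mass makes such a theorem possible with no regularity of the conductivity. Throughout, the shear modulus $\mu$ is a known constant and the geometry satisfies Assumption~G of Section~\ref{sec:notation}. In three dimensions this means a body that is clamped except along a level free surface. The datum is the pressure in $(0,T)\times\omega$ produced by one box-constrained source supported there, where $T>0$ and the subdomain $\omega$ are arbitrary. Our results are the following.
\begin{enumerate}
\item Among all bounded measurable media, the datum determines $\lambda$ and $s_0/\alpha^2$ (Theorem~\ref{thm:lame}).
\item Suppose that $\alpha$ is known or constant, and that $\beta=\alpha/(\alpha^2+s_0(\lambda+2\mu))$ is locally Lipschitz. Then the datum determines a bounded measurable scalar conductivity. In three dimensions it determines separate horizontal and vertical conductivities if $\omega$ is a fully penetrating well (Theorem~\ref{thm:main}). The hypotheses hold when $\lambda,\alpha,s_0$ are constants, as in \cite{Lee}. They also hold for arbitrary $\lambda$ when $s_0=0$ and $\alpha$ is constant.
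\item Among smooth media, the datum determines $\lambda,\alpha,s_0$ and the full conductivity tensor. No change of variables remains (Theorem~\ref{thm:smooth}).
\item For known constants $\lambda,\alpha,s_0$, least-squares reconstructions computed with the scheme of \cite{Lee} converge on every $L^1$-compact class of uniformly elliptic scalar conductivities (Theorem~\ref{thm:fem}).
\end{enumerate}
We obtain no stability rate, and we do not settle the case of a general bounded measurable conductivity tensor.

The mechanism is as follows. The nonlocal part of the effective mass takes its values, up to a weight, in a space of harmonic functions that does not depend on the medium. Through it a source in $\omega$ is felt at once in the whole body. We show that the datum determines the matrix elements of the uncoupled diffusion semigroup between such functions. Formally, their time derivatives at $t=0$ are \emph{linear} in the conductivity, and Calder\'on's argument for the linearized problem would apply. In fact these derivatives are in general infinite, because of the layer at the drained boundary. Lemma~\ref{lem:local} isolates the finite interior part.

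Several ingredients are borrowed. The harmonic function attached to a constant shear modulus is classical \cite{Wang}, and the corresponding structure of the Lam\'e system is used in \cite{IUY}. Products of harmonic exponentials come from \cite{Calderon}. Deriving a Runge property from nonlocality parallels the fractional Calder\'on problem \cite{GSU}. Section~\ref{sec:smooth} uses the approximate controllability behind the boundary control method \cite{Belishev,KKL}.

Section~\ref{sec:formulation} sets up the model and the identification problem. Section~\ref{sec:harmonic} studies the nonlocal part of the effective mass, and Section~\ref{sec:reduction} removes it from the measurements. Bounded measurable conductivities are treated in Section~\ref{sec:rough} and smooth anisotropic media in Section~\ref{sec:smooth}. Section~\ref{sec:fem} concerns the discrete reconstruction.

\section{Problem formulation and well-posedness}
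\label{sec:formulation}

\subsection{Notation and function spaces}
\label{sec:notation}

The body is a bounded connected Lipschitz domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, with outward normal $\nu$. We write $\partial\Omega=\Gamma_D\cup\Sigma\cup\Gamma_N$. Here $\Gamma_D$ and $\Gamma_N$ are nonempty, disjoint and relatively open, and $\Sigma$ is the relative boundary of each of them. The following is assumed in the whole paper.

\medskip
\noindent\textbf{Geometric assumption (Assumption G).} Either $d=2$ and $\Sigma$ is finite and nonempty; or $d=3$, $\Sigma$ has finite one-dimensional Hausdorff measure, and $\Gamma_N$ lies in a horizontal plane, with $\nu=e_3$ on $\Gamma_N$.
\medskip

The square clamped on one side in \cite[Section 6]{Lee} satisfies this assumption. We set
\[
V:=\{v\in H^1(\Omega)^d: v|_{\Gamma_D}=0\},\qquad Q:=H^1_0(\Omega),\qquad
a_u(u,v):=2\mu(\varepsilon(u),\varepsilon(v))_\Omega,
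\]
where $\varepsilon$ is the symmetric gradient and $\mu>0$ is a fixed constant. Korn's inequality makes $a_u$ coercive on $V$. The $L^2(\Omega)$ product $(\cdot,\cdot)_\Omega$, with norm $\|\cdot\|_0$, is extended bilinearly to complex functions. Functions on subsets of $\Omega$ are extended by zero.

\subsection{Governing equations and effective mass}

\begin{definition}
A \emph{medium} is a quadruple $(\lambda,\alpha,s_0,\kappa)$ of bounded measurable coefficients on $\Omega$ such that $\lambda\ge0$, $s_0\ge0$, $\operatorname{ess\,inf}\alpha>0$, and $\kappa$ is a symmetric, uniformly positive definite matrix field. The conductivity $\kappa$ is \emph{scalar} if it is a function times the identity $\mathbb I$.
\end{definition}

The displacement $u$ and the pressure $p$ produced by a fluid source $m$ solve
\begin{equation}
\label{eq:biot}
\begin{aligned}
-\dive\bigl(2\mu\varepsilon(u)+(\lambda\dive u-\alpha p)\mathbb I\bigr)&=0,\\
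s_0\dot p+\alpha\dive\dot u-\dive(\kappa\nabla p)&=m,
\end{aligned}
\end{equation}
with $u=0$ on $\Gamma_D$, zero traction on $\Gamma_N$, $p=0$ on $\partial\Omega$, and zero initial state.

For $q\in L^2(\Omega)$ define $\mathcal Uq\in V$ by
\begin{equation}
\label{eq:U}
a_u(\mathcal Uq,v)+(\lambda\dive\mathcal Uq,\dive v)_\Omega=(\alpha q,\dive v)_\Omega\qquad\forall v\in V.
\end{equation}
The effective mass operator is $Mq:=s_0q+\alpha\dive\mathcal Uq$. By \eqref{eq:U},
\[
(Mq,r)_\Omega=(s_0q,r)_\Omega+a_u(\mathcal Uq,\mathcal Ur)+(\lambda\dive\mathcal Uq,\dive\mathcal Ur)_\Omega,
\]
so $M$ is bounded and self-adjoint on $L^2(\Omega)$. It is coercive by the argument of \cite[Lemma 2.6]{Lee}: since $\dive:V\to L^2(\Omega)$ is onto, we may take $\dive v=\alpha q$ in \eqref{eq:U} and obtain $\|\alpha q\|_0\le C\|\mathcal Uq\|_{H^1}$.

Let $A:=-\dive(\kappa\nabla\,\cdot\,):Q\to H^{-1}(\Omega)$. The weak form of \eqref{eq:biot} is
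\begin{equation}
\label{eq:reduced}
u=\mathcal Up,\qquad M\dot p+Ap=m,\qquad p(0)=0.
\end{equation}
The operator $M^{-1}A$ is positive and self-adjoint for the product $(M\cdot,\cdot)_\Omega$. Hence for $m\in L^2(0,T;L^2(\Omega))$ there is a unique solution $p\in H^1(0,T;L^2(\Omega))\cap L^\infty(0,T;Q)$.

\begin{rmk}
The substitution $(\mu,\lambda,\alpha,u)\mapsto(\tau^2\mu,\tau^2\lambda,\tau\alpha,u/\tau)$ leaves $p$ unchanged. The value of the constant $\mu$ therefore cannot be found from pressure data.
\end{rmk}

\subsection{The identification problem}

Fix $T>0$, a control bound $L_p>0$, and a nonempty connected open set $\omega\subset\Omega$. Choose times $0=\tau_1<\tau_2<\dots<T$ and functions $0\le m_n\le1$ on $\omega$ whose span is dense in $L^2(\omega)$. The control used in this paper is
\[
m_*(t,x):=L_p\sum_{n\ge1}2^{-n}\,1_{\{t>\tau_n\}}\,m_n(x).
\]
It vanishes outside $\omega$, satisfies $0\le m_*\le L_p$, and is independent of the medium. Packing countably many inputs into one by time analyticity is a known device; see \cite{KLLY}.

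\begin{definition}
Two media are \emph{indistinguishable} if the pressures that $m_*$ produces in them coincide on $(0,T)\times\omega$.
\end{definition}

Objects belonging to two media carry a subscript $j\in\{1,2\}$.

\begin{lemma}
\label{lem:laplace}
If two media are indistinguishable, then
\[
(zM_1+A_1)^{-1}m=(zM_2+A_2)^{-1}m\quad\text{in }\omega
\]
for every $z>0$ and every $m\in H^{-1}(\Omega)$ with compact support in $\omega$.
\end{lemma}

\begin{proof}
The response to the time-independent source $m_n$ is
\[
p_j^n(t)=(I-e^{-tM_j^{-1}A_j})A_j^{-1}m_n .
\]
It is bounded and analytic for $t>0$, with values in $L^2(\Omega)$. On $(\tau_n,\tau_{n+1})$ the response to $m_*$ equals $L_p\sum_{l\le n}2^{-l}p_j^l(t-\tau_l)$. By induction on $n$ and analytic continuation, $p_1^n(t)=p_2^n(t)$ in $\omega$ for all $n$ and all $t>0$. The Laplace transform of $p_j^n$ is $z^{-1}(zM_j+A_j)^{-1}m_n$. This proves the claim for $m=m_n$. It extends by density to $L^2(\omega)$, and then by mollification to the stated class.
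\end{proof}

\section{The nonlocal part of the effective mass}
\label{sec:harmonic}

\subsection{The harmonic pressure}

We introduce the coefficients
\begin{equation}
\label{eq:coeff}
a:=\frac1{\lambda+2\mu},\qquad b:=\alpha a,\qquad c:=s_0+\alpha^2a,\qquad
\beta:=\frac bc,\qquad \rho:=c\beta^2 .
\end{equation}
All five are bounded above and below by positive constants. On $H^1(\Omega)^d$ consider the symmetric forms
\begin{align*}
N(u,v)&:=a_u(u,v)-2\mu(\dive u,\dive v)_\Omega,\\
N_0(u,v)&:=\sum_{k,l}(\partial_lu_k,\partial_kv_l)_\Omega-(\dive u,\dive v)_\Omega .
\end{align*}
They do not depend on the medium, and
\begin{equation}
\label{eq:curl}
N(u,v)=\mu(\curl u,\curl v)_\Omega+2\mu N_0(u,v).
\end{equation}
Since $\sum_l\partial_l(\partial_kv_l-\delta_{kl}\dive v)=0$, for $v\in C^\infty(\mathbb R^d)^d$ we have
\begin{equation}
\label{eq:null}
N_0(u,v)=\sum_{k,l}\int_{\partial\Omega}u_k\,\nu_l\,(\partial_kv_l-\delta_{kl}\dive v)\,dS .
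\end{equation}
Define
\[
\KK:=\{u\in V:N(u,v)=0\ \ \forall v\in V\},\qquad \HH:=(\dive\KK)^\perp\subset L^2(\Omega),
\]
and let $P$ be the orthogonal projection onto $\HH$. Integration by parts gives $\nabla\phi\in\KK$ for $\phi\in C_c^\infty(\Omega)$. Hence every element of $\HH$ is harmonic in $\Omega$.

\begin{lemma}
\label{lem:H}
Let $p\in L^2(\Omega)$ and $u=\mathcal Up$. The \emph{harmonic pressure} $H:=\alpha p-(\lambda+2\mu)\dive u$ belongs to $\HH$, and
\begin{equation}
\label{eq:H}
N(u,v)=(H,\dive v)_\Omega\quad\forall v\in V,\qquad \dive u=bp-aH,\qquad Mp=cp-bH .
\end{equation}
For every open $O\Subset\Omega$, the operator $(c-M)1_O$ is compact on $L^2(\Omega)$.
\end{lemma}

\begin{proof}
The identities restate \eqref{eq:U} and the definitions of $H$ and $M$. Taking $v\in\KK$ in the first one gives $H\in\HH$. By interior estimates for harmonic functions, $1_O(c-M):p\mapsto1_ObH$ is compact. So is its adjoint $(c-M)1_O$.
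\end{proof}

\subsection{The space $\HH$}

The form $N$ is indefinite, so it is not clear a priori which harmonic functions belong to $\HH$. The next lemma is the only place where Assumption~G is used.

\begin{lemma}
\label{lem:geometry}
Let $u\in V$ and $\gamma\in\mathbb R$ satisfy $N(u,v)=\gamma(1,\dive v)_\Omega$ for all $v\in V$. Then $\gamma=0$, and $N(u,v)=0$ for all $v\in H^1(\Omega)^d$.
\end{lemma}

\begin{proof}
The compact set $\Sigma$ has finite $(d-2)$-dimensional measure, hence zero $H^1$ capacity \cite[Section 5.1]{AH}. Therefore smooth functions vanishing near $\Sigma$ are dense in $H^1(\Omega)$. If a smooth field $v$ vanishes near $\Sigma$, its support meets $\overline{\Gamma_D}$ and $\overline{\Gamma_N}$ in disjoint compact sets. Multiplying by a scalar cutoff, we obtain a smooth field $v^N$ that equals $v$ near $\overline{\Gamma_N}$ and vanishes near $\overline{\Gamma_D}$. Since $u=0$ on $\Gamma_D$, \eqref{eq:null} gives
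\begin{equation}
\label{eq:split}
N_0(u,v)=N_0(u,v^N),\qquad v^N\in V .
\end{equation}
Moreover, by \eqref{eq:curl}, \eqref{eq:null} and the hypothesis,
\begin{equation}
\label{eq:curlcurl}
(\curl u,\curl v)_\Omega=0\qquad\forall v\in C_c^\infty(\Omega)^d .
\end{equation}
We first prove that $\gamma=0$ and $\curl u=0$.

\emph{The case $d=2$.} By \eqref{eq:curlcurl}, $\curl u$ is a constant $2\gamma'$. Put
\[
w:=u+\frac{\gamma}{2\mu}x-\gamma'x^\perp,\qquad x^\perp:=(-x_2,x_1).
\]
We have $N(x,v)=-2\mu(1,\dive v)_\Omega$ and $N(x^\perp,v)=0$. Thus $\curl w=0$ and $N_0(w,v)=0$ for $v\in V$. With $\partial_s$ the arclength derivative, \eqref{eq:null} reads
\[
N_0(w,v)=\int_{\partial\Omega}(w_2\,\partial_sv_1-w_1\,\partial_sv_2)\,ds .
\]
Hence $w$ is constant on each arc of $\Gamma_N$. In complex notation, $u$ coincides on such an arc with an affine map $x\mapsto(-\gamma/2\mu+i\gamma')x+\mathrm{const}$.

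By Assumption~G, some arc of $\Gamma_N$ has two distinct endpoints, each adjacent to an arc of $\Gamma_D$. The trace of $u$ lies in $H^{1/2}(\partial\Omega)^2$ and so has no jumps. The affine map therefore vanishes at both endpoints, which forces $\gamma=\gamma'=0$.

\emph{The case $d=3$.} Any field $\psi e_3\in V$ has zero tangential trace on all of $\partial\Omega$. It is then a limit of test fields in $H(\curl)$ \cite[Section I.2]{GR}, and \eqref{eq:curlcurl} holds for it. Consequently
\begin{equation}
\label{eq:vertical}
2\mu N_0(u,\psi e_3)=\gamma\int_{\Gamma_N}\psi\,dS
\end{equation}
whenever $\psi e_3\in V$. By \eqref{eq:split} and density, \eqref{eq:vertical} holds for all $\psi\in H^1(\Omega)$. The choice $\psi=1$ gives $\gamma=0$.

Write $u=u'+u''$ with $u''=u_3e_3$. Then $N_0(u,u'')=0$ by \eqref{eq:vertical}, and the integrand of $N_0(u'',u'')$ vanishes identically. For smooth $v$ with $v_3=0$, \eqref{eq:null} gives $N_0(u',v)=0$, so $N_0(u',u')=0$ by density. Therefore
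\[
N_0(u,u)=N_0(u',u')+2N_0(u,u'')-N_0(u'',u'')=0 .
\]
As $N(u,u)=0$, \eqref{eq:curl} yields $\curl u=0$.

In both cases, for smooth $v$ vanishing near $\Sigma$,
\[
N(u,v)=2\mu N_0(u,v)=2\mu N_0(u,v^N)=N(u,v^N)=0 .
\]
Density completes the proof.
\end{proof}

\begin{lemma}
\label{lem:exp}
The space $\HH$ contains the affine functions. It also contains the real and imaginary parts of $e^{\zeta\cdot x}$ for every $\zeta\in\mathbb C^d$ with $\zeta\cdot\zeta=0$.
\end{lemma}

\begin{proof}
Let $u\in\KK$, and extend $\theta:=\dive u$ by zero to $\mathbb R^d$. Let $Y$ be the gradient of the Newtonian potential of $\theta$, with the sign chosen so that $\dive Y=\theta$. The matrix $\nabla Y$ is symmetric, and $\|\nabla Y\|_{L^2(\mathbb R^d)}=\|\theta\|_0$ by Plancherel's theorem. Lemma~\ref{lem:geometry} gives $N(u,u)=N(u,Y)=0$, that is,
\[
\|\varepsilon(u)\|_0^2=(\varepsilon(u),\nabla Y)_\Omega=\|\theta\|_0^2 .
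\]
Expanding the square, we find $\|\nabla Y-1_\Omega\varepsilon(u)\|_{L^2(\mathbb R^d)}=0$. Thus $\nabla^2\theta=\Delta(1_\Omega\varepsilon(u))$ as compactly supported distributions. It follows that $(\theta,\partial_k\partial_lg)_\Omega=0$ for every $g$ harmonic in $\mathbb R^d$. The functions in the statement are linear combinations of such second derivatives.
\end{proof}

For $\xi,\eta\in\mathbb R^d$ with $\eta\perp\xi$ and $|\eta|=|\xi|/2$, we shall use Calder\'on's pair
\begin{equation}
\label{eq:pair}
H_\pm(x):=e^{\zeta_\pm\cdot x},\qquad \zeta_\pm:=\tfrac i2\xi\pm\eta,\qquad H_+H_-=e^{i\xi\cdot x}.
\end{equation}
Both functions lie in the complexification of $\HH$. In particular, for $f\in L^\infty(\Omega)$,
\begin{equation}
\label{eq:products}
(fH,H')_\Omega=0\quad\forall H,H'\in\HH\qquad\Longrightarrow\qquad f=0 .
\end{equation}

\subsection{Harmonic pressures generated from the actuator}

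For $z>0$ put
\[
R:=(zc+A)^{-1}:H^{-1}(\Omega)\to Q,\qquad S:=a-z\,bRb .
\]
The operator $S$ is bounded and self-adjoint on $L^2(\Omega)$. Let $p=(zM+A)^{-1}m$, and let $u,H$ be as in Lemma~\ref{lem:H}. Then \eqref{eq:H} gives
\begin{equation}
\label{eq:resolvent}
p=Rm+zRbH,\qquad \dive u+SH=bRm .
\end{equation}
We use in particular the sources
\begin{equation}
\label{eq:special}
m=(zc+A)\phi,\qquad\phi\in C_c^\infty(\omega).
\end{equation}
They have compact support in $\omega$ and satisfy $Rm=\phi$.

\begin{lemma}[Runge property]
\label{lem:runge}
For every medium and every $z>0$, the harmonic pressures generated by the sources \eqref{eq:special} form a dense subspace of $\HH$.
\end{lemma}

\begin{proof}
Let $\theta\in\HH$ be orthogonal to all of them. By the Lax--Milgram lemma there is $(v,q)\in V\times Q$ such that
\begin{align*}
a_u(v,y)+(\lambda\dive v-\alpha q,\dive y)_\Omega&=(\theta/a,\dive y)_\Omega,\\
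(s_0q+\alpha\dive v,r)_\Omega+z^{-1}(\kappa\nabla q,\nabla r)_\Omega&=(\alpha\theta,r)_\Omega
\end{align*}
for all $(y,r)\in V\times Q$. Set $G:=\alpha q+(\theta-\dive v)/a$. The first equation says that $N(v,y)=(G,\dive y)_\Omega$, so $G\in\HH$. The second says that $q=zRbG$, so $\dive v+SG=\theta$.

If $(u,H)$ is generated by \eqref{eq:special}, then \eqref{eq:H} and \eqref{eq:resolvent} give
\[
0=(H,\theta)_\Omega=N(u,v)+(SH,G)_\Omega=(\dive u+SH,G)_\Omega=(b\phi,G)_\Omega .
\]
Thus the harmonic function $G$ vanishes in $\omega$, and hence in $\Omega$. Then $v\in\KK$ and $\theta=\dive v\in\HH^\perp$, so $\theta=0$.
\end{proof}

\section{Reduction of the measurements}
\label{sec:reduction}

In this section we consider two indistinguishable media and write $W:=\kappa_1-\kappa_2$.

\subsection{Coefficients in the actuator}

\begin{lemma}
\label{lem:inside}
We have $\kappa_1=\kappa_2$ and $c_1=c_2$ in $\omega$.
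\end{lemma}

\begin{proof}
Take $z=1$ and let $\mathcal E_j(p,q):=(M_jp,q)_\Omega+(\kappa_j\nabla p,\nabla q)_\Omega$. Fix $\chi\in C_c^\infty(\omega)$ and a unit vector $e$, and put $\phi_n:=\chi\cos(n\,e\cdot x)$. Since $\phi_n\rightharpoonup0$ in $L^2(\Omega)$, Lemma~\ref{lem:H} shows that $g_j:=(c_j-M_j)\phi_n\to0$ in $L^2(\Omega)$.

Write the response of medium $j$ to the source $(c_1+A_1)\phi_n$ as $\phi_n+r_j$. For $q\in Q$,
\begin{equation}
\label{eq:r}
\mathcal E_1(r_1,q)=(g_1,q)_\Omega,\qquad
\mathcal E_2(r_2,q)=(g_2,q)_\Omega+\mathcal D(\phi_n,q),
\end{equation}
where $\mathcal D(\phi,q):=((c_1-c_2)\phi,q)_\Omega+(W\nabla\phi,\nabla q)_\Omega$. The first equation gives $r_1\to0$ in $Q$.

By Lemma~\ref{lem:laplace}, $q:=r_2-r_1$ vanishes in $\omega$. For this $q$ we have $\mathcal D(\phi_n,q)=0$, and so $\mathcal E_2(q,q)=(g_2,q)_\Omega-\mathcal E_2(r_1,q)$. Hence $r_2\to0$ in $Q$ as well.

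Now take $q=\phi_n$ in both equations \eqref{eq:r} and subtract. Since $r_1=r_2$ in $\omega$,
\[
\mathcal D(\phi_n,\phi_n)=-(W\nabla r_1,\nabla\phi_n)_\Omega+o(1).
\]
Dividing by $n^2$ and letting $n\to\infty$ gives $\int\chi^2\,We\cdot e\,dx=0$. As $\chi$ and $e$ are arbitrary, $W=0$ in $\omega$. The same identity then gives $\int\chi^2(c_1-c_2)\,dx=0$.
\end{proof}

\subsection{Elimination of the mechanical variables}

\begin{proposition}
\label{prop:reduction}
We have $b_1=b_2$ in $\omega$. Moreover, for every $z>0$,
\begin{align}
\label{eq:SS}
(S_1H,H')_\Omega&=(S_2H,H')_\Omega&&\forall H,H'\in\HH,\\
\label{eq:RR}
R_1b_1f&=R_2b_2f\quad\text{in }\omega&&\forall f\in\HH+L^2(\omega).
\end{align}
\end{proposition}

\begin{proof}
Let $m\in H^{-1}(\Omega)$ have compact support in $\omega$, and let $(p_j,u_j,H_j)$ be the two responses. They satisfy $(zc_j+A_j)p_j=m+zb_jH_j$. By Lemmas~\ref{lem:laplace} and~\ref{lem:inside} the left-hand sides agree in $\omega$. Therefore
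\[
H_1=\sigma H_2\quad\text{in }\omega,\qquad\sigma:=b_2/b_1>0 .
\]
By Lemma~\ref{lem:runge}, $\sigma H$ is harmonic in $\omega$ for every $H\in\HH$. Taking $H=1$ and $H=x_k$ shows that $\sigma$ is constant in $\omega$. From now on $\sigma$ denotes this constant. By analyticity $H_1=\sigma H_2$ in all of $\Omega$. Then $u_1-\sigma u_2\in\KK$ by \eqref{eq:H}, and so $P\dive u_1=\sigma P\dive u_2$.

The sources \eqref{eq:special} are the same for both media, by Lemma~\ref{lem:inside}. For these sources \eqref{eq:resolvent} gives
\[
\dive u_2+S_2H_2=b_2\phi=\sigma b_1\phi=\sigma(\dive u_1+\sigma S_1H_2).
\]
Applying $P$, we obtain
\begin{equation}
\label{eq:sigma}
(1-\sigma^2)P\dive u_2=P(\sigma^2S_1-S_2)H_2 .
\end{equation}

Suppose that $\sigma\ne1$. By Lemmas~\ref{lem:exp} and~\ref{lem:runge} we can choose sources \eqref{eq:special} with $H_2^n\to1$ in $L^2(\Omega)$. Then $P\dive u_2^n$ is bounded by \eqref{eq:sigma}. The function $(I-P)\dive u_2^n$ lies in the closure of $\dive\KK$. Hence there are $w^n\in u_2^n+\KK$ for which $\dive w^n$ is bounded. They satisfy $N(w^n,v)=(H_2^n,\dive v)_\Omega$ for $v\in V$, so
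\[
a_u(w^n,w^n)=2\mu\|\dive w^n\|_0^2+(H_2^n,\dive w^n)_\Omega
\]
is bounded. A weak limit point $w\in V$ satisfies $N(w,v)=(1,\dive v)_\Omega$ for all $v\in V$. This contradicts Lemma~\ref{lem:geometry}.

Thus $\sigma=1$, and \eqref{eq:sigma} with Lemma~\ref{lem:runge} proves \eqref{eq:SS}. For the sources \eqref{eq:special} we have $p_j=\phi+zR_jb_jH$ with the same $H$ in both media. By density, \eqref{eq:RR} holds for $f\in\HH$. For a general $m$ we again have $H_1=H_2\in\HH$, so the first identity in \eqref{eq:resolvent} gives $R_1m=R_2m$ in $\omega$. By density, \eqref{eq:RR} holds for $f\in L^2(\omega)$.
\end{proof}

\subsection{The Lam\'e and storage coefficients}

Let $L_j:=c_j^{-1}A_j$ be the uncoupled diffusion operator with Dirichlet conditions. It is positive definite and self-adjoint for $(f,g)_{c_j}:=(c_jf,g)_\Omega$, and
\begin{equation}
\label{eq:L}
(R_jb_jf,b_jg)_\Omega=\bigl((z+L_j)^{-1}\beta_jf,\beta_jg\bigr)_{c_j}.
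\end{equation}

\begin{theorem}
\label{thm:lame}
Let Assumption~G hold. Two indistinguishable media with the same constant shear modulus satisfy
\[
\lambda_1=\lambda_2,\qquad s_{0,1}/\alpha_1^2=s_{0,2}/\alpha_2^2,\qquad\rho_1=\rho_2\qquad\text{a.e.\ in }\Omega .
\]
Moreover $\alpha_1=\alpha_2$ in $\omega$. For every bounded Borel function $F$ and all $f,g\in\HH+L^2(\omega)$,
\begin{equation}
\label{eq:spectral}
\bigl(F(L_1)\beta_1f,\beta_1g\bigr)_{c_1}=\bigl(F(L_2)\beta_2f,\beta_2g\bigr)_{c_2}.
\end{equation}
\end{theorem}

\begin{proof}
As $z\to0$ we have $S_j\to a_j$ in operator norm. By \eqref{eq:SS} and \eqref{eq:products}, $a_1=a_2$. Hence $\lambda_1=\lambda_2$, and $\alpha_j=b_j/a_j$ is the same for both media in $\omega$.

Now \eqref{eq:SS}, \eqref{eq:RR} and symmetry show that \eqref{eq:L} is independent of $j$ for all $z>0$ and $f,g\in\HH+L^2(\omega)$. A finite signed measure on $[0,\infty)$ is determined by its Stieltjes transform on $z>0$. The spectral measures therefore agree, which is \eqref{eq:spectral}.

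The case $F=1$ and \eqref{eq:products} give $\rho_1=\rho_2$. Finally, $\rho=a^2/(a+s_0/\alpha^2)$ by \eqref{eq:coeff}.
\end{proof}

\section{Bounded measurable conductivities}
\label{sec:rough}

In this section the two media are indistinguishable and $\alpha_1=\alpha_2$. By Theorem~\ref{thm:lame} they have the same $c$ and the same $\beta$. We assume that $\beta$ is locally Lipschitz in $\Omega$.

\subsection{Localization of the short-time response}

For $f,g\in Q$, the spectral theorem gives
\begin{equation}
\label{eq:form}
\lim_{t\downarrow0}\frac1t\bigl(f,(e^{-tL_2}-e^{-tL_1})g\bigr)_c=(W\nabla f,\nabla g)_\Omega,\qquad W=\kappa_1-\kappa_2 .
\end{equation}
No regularity of the conductivities is needed here. We cannot insert the functions $\beta H$ of \eqref{eq:spectral}, because a nonzero harmonic function does not vanish on $\partial\Omega$. Instead we superpose the products $H_-(x)H_+(y)$ so that their second-order Taylor polynomial along the diagonal $x=y$ has compact support.

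The operator $e^{-tL_j}$ is Hilbert--Schmidt, since the eigenvalues of $L_j$ are comparable to those of the Dirichlet Laplacian. It preserves positivity by the weak maximum principle. Thus
\[
(f,e^{-tL_j}g)_c=\iint_{\Omega\times\Omega}f(x)g(y)\,k_{j,t}(x,y)\,dx\,dy,\qquad k_{j,t}\ge0 .
\]

\begin{lemma}
\label{lem:moment}
There is $C$ such that $\iint e^{2|x-y|/\sqrt t}\,k_{j,t}\,dx\,dy\le C$ for all $t>0$.
\end{lemma}

\begin{proof}
We use Davies' method \cite{Davies}. For $\eta\in\mathbb R^d$ let $f(t):=e^{-tL_j}e^{-\eta\cdot x}$. Then
\begin{align*}
\frac d{dt}\int_\Omega ce^{2\eta\cdot x}f^2\,dx
&=-2\int_\Omega e^{2\eta\cdot x}\,\kappa_j\nabla f\cdot(\nabla f+2f\eta)\,dx\\
&\le C|\eta|^2\int_\Omega ce^{2\eta\cdot x}f^2\,dx .
\end{align*}
The Gronwall and Cauchy--Schwarz inequalities give $\iint e^{\eta\cdot(x-y)}k_{j,t}\le Ce^{Ct|\eta|^2}$. Sum this bound over $\eta=\pm2\sqrt{d/t}\,e_l$, $l=1,\dots,d$.
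\end{proof}

Below, $D:=-i\nabla$.

\begin{lemma}[Localization]
\label{lem:local}
Let $\pi(\xi)$ be a real polynomial and $B(\xi)$ a real symmetric matrix polynomial such that
\[
B(\xi)\xi=0,\qquad\tr B(\xi)=|\xi|^2\pi(\xi).
\]
Then for every $\phi\in C_c^\infty(\Omega)$, with $\psi:=\pi(D)\phi$,
\begin{equation}
\label{eq:local}
\int_\Omega W:\Bigl[\psi\,\nabla\beta\otimes\nabla\beta+\beta\,\nabla\beta\otimes\nabla\psi
+\tfrac14\beta^2\bigl(\nabla^2\psi-B(D)\phi\bigr)\Bigr]dx=0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $r:=y-x$. For a bounded function $E(x,y)$ set
\[
\ell_t[E]:=\iint\beta(x)\beta(y)E(x,y)\,(k_{2,t}-k_{1,t})(x,y)\,dx\,dy .
\]

\emph{Taylor expansion, uniformly in the frequency.} Let $H_\pm$ be as in \eqref{eq:pair}. Then $H_-(x)H_+(y)=e^{i\xi\cdot x}e^{\zeta_+\cdot r}$, and $\ell_t$ annihilates this function by \eqref{eq:spectral}. We claim that for all $\xi$ and all $t>0$,
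\begin{equation}
\label{eq:taylor}
\Bigl|\ell_t\Bigl[e^{i\xi\cdot x}\bigl(1+\zeta_+\cdot r+\tfrac12(\zeta_+\cdot r)^2\bigr)\Bigr]\Bigr|\le C(\sqrt t\,|\xi|)^3 .
\end{equation}
Note that $|\zeta_+\cdot r|\le|\xi||r|$. If $\sqrt t\,|\xi|\le1$, the Taylor remainder of $e^{\zeta_+\cdot r}$ is at most
\[
|\xi|^3|r|^3e^{|r|/\sqrt t}\le6(\sqrt t\,|\xi|)^3e^{2|r|/\sqrt t},
\]
and Lemma~\ref{lem:moment} gives \eqref{eq:taylor}. If $\sqrt t\,|\xi|>1$, the same lemma bounds the left-hand side directly by $C(1+t|\xi|^2)$, which again gives \eqref{eq:taylor}.

\emph{Superposition.} Averaging over $\pm\eta$ replaces the polynomial in \eqref{eq:taylor} by
\[
1+\tfrac i2\xi\cdot r-\tfrac18(\xi\cdot r)^2+\tfrac12(\eta\cdot r)^2 .
\]
For $\xi\neq0$ write $B(\xi)=\sum_{l=1}^{d-1}B_l\,n_l\otimes n_l$ with orthonormal vectors $n_l\perp\xi$. Take $\eta=\frac12|\xi|n_l$, multiply by $B_l/|\xi|^2$, and sum over $l$. We obtain
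\[
\bigl|\ell_t[e^{i\xi\cdot x}\Psi(\xi,r)]\bigr|\le Ct^{3/2}|\xi|\,|B(\xi)|,
\]
where
\[
\Psi(\xi,r):=\pi(\xi)\bigl(1+\tfrac i2\xi\cdot r-\tfrac18(\xi\cdot r)^2\bigr)+\tfrac18B(\xi)r\cdot r .
\]
We integrate against the rapidly decreasing Fourier transform $\widehat\phi$. This gives $\ell_t[E]=O(t^{3/2})$ for
\[
E(x,y):=\int_{\mathbb R^d}\widehat\phi(\xi)\,e^{i\xi\cdot x}\,\Psi(\xi,y-x)\,d\xi ,
\]
with $\widehat\phi$ normalized by $\phi(x)=\int\widehat\phi(\xi)e^{i\xi\cdot x}d\xi$. Since $\Psi$ is a polynomial in $(\xi,r)$, the function $E$ is a finite sum of products $f(x)g(y)$. In each of them $f$ is smooth and supported in $\operatorname{supp}\phi$, and $g$ is a polynomial.

\emph{The limit $t\downarrow0$.} Choose $\chi\in C_c^\infty(\Omega)$ equal to one near $\operatorname{supp}\phi$. Replacing $E$ by $E\chi(y)$ changes it only where $|r|\ge\delta$, for some $\delta>0$. By Lemma~\ref{lem:moment} this changes $\ell_t[E]$ by $O(e^{-2\delta/\sqrt t})$. The functions $\beta f$ and $\beta\chi g$ belong to $Q$. Dividing by $t$ and applying \eqref{eq:form} to each product, we find
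\begin{equation}
\label{eq:diag}
\int_\Omega W:(\nabla_x\otimes\nabla_y)\bigl[\beta(x)\beta(y)E(x,y)\bigr]\Big|_{y=x}\,dx=0 .
\end{equation}
The formula for $\Psi$ shows that on the diagonal
\[
E=\psi,\qquad\nabla_xE=\nabla_yE=\tfrac12\nabla\psi,\qquad
(\nabla_x\otimes\nabla_y)E=\tfrac14\bigl(\nabla^2\psi-B(D)\phi\bigr).
\]
As $W$ is symmetric, \eqref{eq:diag} is \eqref{eq:local}.
\end{proof}

\subsection{Main uniqueness theorem}

\begin{theorem}
\label{thm:main}
Let Assumption~G hold. Consider two indistinguishable media with the same constant shear modulus and with $\alpha_1=\alpha_2$. Assume that
\[
\beta_1=\frac{\alpha_1}{\alpha_1^2+s_{0,1}(\lambda_1+2\mu)}
\]
is locally Lipschitz in $\Omega$, and that one of the following holds:
\begin{enumerate}
\item[(i)] $\kappa_1$ and $\kappa_2$ are scalar;
\item[(ii)] $d=3$, $\kappa_j=\operatorname{diag}(\kappa_j^\parallel,\kappa_j^\parallel,\kappa_j^\perp)$, and $\omega$ meets every connected component of almost every horizontal section of $\Omega$.
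\end{enumerate}
Then $(\lambda_1,s_{0,1},\kappa_1)=(\lambda_2,s_{0,2},\kappa_2)$ almost everywhere in $\Omega$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lame} it remains to show that $W=0$. Lemma~\ref{lem:inside} gives $W=0$ in $\omega$.

\textbf{(i)} Write $W=w\mathbb I$. Apply Lemma~\ref{lem:local} with $\pi=1$ and
\[
B(\xi)=\frac{|\xi|^2\mathbb I-\xi\otimes\xi}{d-1}.
\]
Since $\tr B(D)=-\Delta$, we get
\[
\int_\Omega w\bigl(\beta^2\Delta\phi+2\beta\nabla\beta\cdot\nabla\phi+2|\nabla\beta|^2\phi\bigr)dx=0
\qquad\forall\phi\in C_c^\infty(\Omega).
\]
In particular $\Delta(\beta^2w)\in H^{-1}_{\rm loc}(\Omega)$. Hence $\beta^2w$, and therefore $w$, belongs to $H^1_{\rm loc}(\Omega)$. Thus $w$ is a weak solution of
\begin{equation}
\label{eq:w}
\dive(\beta^2\nabla w)+2|\nabla\beta|^2w=0\quad\text{in }\Omega .
\end{equation}
This elliptic equation has a locally Lipschitz leading coefficient and a locally bounded potential. A solution of such an equation that vanishes on a nonempty open subset of a connected domain vanishes identically \cite[Section 17.2]{Hormander}. Therefore $w=0$.

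\textbf{(ii)} Write $W=\operatorname{diag}(w^\parallel,w^\parallel,w^\perp)$ and $\xi'=(\xi_1,\xi_2)$. Take
\[
B(\xi)=2|\xi|^2(e_3\times\xi)\otimes(e_3\times\xi)-|\xi'|^2\bigl(|\xi|^2\mathbb I-\xi\otimes\xi\bigr).
\]
Then $B(\xi)\xi=0$, $\tr B=0$ and $B_{33}=-|\xi'|^4$. Lemma~\ref{lem:local} with $\pi=0$ gives
\[
(\partial_1^2+\partial_2^2)^2f=0\quad\text{in }\Omega,\qquad f:=\beta^2(w^\parallel-w^\perp)\in L^\infty(\Omega).
\]
Testing with a countable family of product functions shows that $f$ is biharmonic, hence analytic, on almost every horizontal section. On almost every section it also vanishes on a nonempty open part of each component. So $f=0$, that is, $W$ is scalar. The proof of (i) used only this property of $W$, and it gives $W=0$.
\end{proof}

\begin{cor}
\label{cor:constant}
Under Assumption~G, and for a fixed constant shear modulus, the pressure produced by $m_*$ in $(0,T)\times\omega$ determines the medium within each of the following classes:
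\begin{enumerate}
\item[(a)] $\lambda,\alpha,s_0$ are constants and $\kappa$ is scalar, bounded and measurable;
\item[(b)] $s_0=0$, $\alpha$ is constant, and $\lambda$ and the scalar $\kappa$ are bounded and measurable.
\end{enumerate}
\end{cor}

\begin{proof}
The constants $\alpha_1,\alpha_2$ agree by Theorem~\ref{thm:lame}, and $\beta$ is constant in both classes. Theorem~\ref{thm:main} applies.
\end{proof}

\begin{rmk}
In these two classes \eqref{eq:w} says that the difference of the conductivities is harmonic. No unique continuation property of $\dive(\kappa\nabla\,\cdot\,)$ has been used.
\end{rmk}

\section{Smooth anisotropic media}
\label{sec:smooth}

Consider the uncoupled equation $\dot p-\dive(\kappa\nabla p)=m$. Its pressure in $\omega$ is unchanged when $\kappa$ is pushed forward by a volume-preserving diffeomorphism supported in $\Omega\setminus\overline\omega$. We show that the elastic coupling removes this ambiguity.

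We use the following standard facts. Let $\mathcal L$ be a positive self-adjoint Dirichlet realization of a second-order elliptic operator on $\Omega$ with smooth real coefficients. Let $\operatorname{dist}$ be the Riemannian distance defined by its principal symbol. For an open set $O$ and $r>0$, suppose that $E:=\{x:\operatorname{dist}(x,O)<r\}\Subset\Omega$. By finite speed of propagation, $\cos(s\sqrt{\mathcal L})$ maps $L^2(O)$ into $L^2(E)$ for $|s|<r$. By Tataru's theorem, a solution of $\partial_s^2v+\mathcal Lv=0$ that vanishes on $(-r,r)\times O$ vanishes wherever $|s|+\operatorname{dist}(x,O)<r$; see \cite{Tataru,KKL,HLOS}. Applying this to $v=\cos(s\sqrt{\mathcal L})g$, mollified in $s$, one obtains by duality
\begin{equation}
\label{eq:tataru}
\overline{\operatorname{span}}\bigl\{\cos(s\sqrt{\mathcal L})f:\ |s|<r,\ f\in L^2(O)\bigr\}=L^2(E).
\end{equation}

\begin{theorem}
\label{thm:smooth}
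Let Assumption~G hold. Consider two indistinguishable media with the same constant shear modulus, all of whose coefficients belong to $C^\infty(\Omega)$. The conductivities may be anisotropic. Then
\[
(\lambda_1,\alpha_1,s_{0,1},\kappa_1)=(\lambda_2,\alpha_2,s_{0,2},\kappa_2)\quad\text{in }\Omega .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lame} the media share $a$ and $\rho$. The operators $\mathcal L_j:=\beta_j^{-1}L_j\beta_j$ are therefore self-adjoint on the same space $X:=L^2(\Omega,\rho\,dx)$. Put $X_0:=\HH+L^2(\omega)$. Then \eqref{eq:spectral} reads
\[
(F(\mathcal L_1)f,g)_X=(F(\mathcal L_2)f,g)_X\qquad\forall f,g\in X_0 .
\]

\emph{An intertwining operator.} By this identity, the rule $F(\mathcal L_1)f\mapsto F(\mathcal L_2)f$, for $f\in X_0$ and bounded Borel $F$, extends to a linear isometry $\mathcal T$ between the closed spans of these vectors. Both spans equal $X$. Indeed, if $g$ is orthogonal to the $j$th span, then its projection onto each eigenspace of $\mathcal L_j$ vanishes in $\omega$, and is zero by elliptic unique continuation. Thus $\mathcal T$ is unitary on $X$, and
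\[
\mathcal TF(\mathcal L_1)=F(\mathcal L_2)\mathcal T,\qquad\mathcal Tf=f\quad\forall f\in X_0 .
\]
Let $\mathcal O$ be the largest open subset of $\Omega$ such that $\mathcal T=I$ on $L^2(\mathcal O)$. It contains $\omega$. We show that it is closed in $\Omega$.

\emph{Domains of influence coincide.} Let $x_0\in\Omega\cap\overline{\mathcal O}$. Denote by $d_j$ and $B_j$ the distance and the open balls of the metric $c_j\kappa_j^{-1}$. Choose $r_0>0$ so small that $B_j(x_0,3r_0)\Subset\Omega$ for $j=1,2$ and $B_1(x_0,3r_0)$ is strongly convex. The set
\[
Y:=\mathcal O\cap B_1(x_0,r_0)\cap B_2(x_0,r_0)
\]
is open and nonempty. For nonempty open $O\subset Y$ and $0<r<2r_0$ let $E_j:=\{d_j(\cdot,O)<r\}$. By \eqref{eq:tataru}, $\mathcal T$ maps $L^2(E_1)$ onto $L^2(E_2)$, so $\mathcal T1_{E_1}=1_{E_2}\mathcal T$. Since $\mathcal T$ fixes every element of $\HH$,
\[
\int_{E_1}\rho HH'\,dx=\int_{E_2}\rho HH'\,dx\qquad\forall H,H'\in\HH .
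\]
By \eqref{eq:products}, $1_{E_1}=1_{E_2}$ almost everywhere. Hence $\mathcal T$ commutes with $1_{E_1}$. Taking for $O$ a small $d_1$-ball, we see that $\mathcal T$ commutes with the indicator of $B_1(y,r)$ for all $y\in Y$ and $0<r<2r_0$.

\emph{These balls separate points.} Fix $y_0\in Y$ and let $Z:=B_1(y_0,r_0)$, a neighborhood of $x_0$. For $x\in Z$, the gradient of $y\mapsto d_1(x,y)^2$ at $y_0$ is $-2\exp_{y_0}^{-1}x$. Distinct points of $Z$ therefore have different distances from some points arbitrarily close to $y_0$. Consequently the balls $B_1(y,r)$, with $y$ in a countable dense subset of $Y$ and $r<2r_0$ rational, separate the points of $Z$.

A countable separating family of Borel sets generates the Borel $\sigma$-algebra of $Z$. The sets whose indicators commute with $\mathcal T$ form a $\sigma$-algebra, which contains $Z$ and these balls. So $\mathcal T$ commutes with $1_E$ for every Borel set $E\subset Z$. As $1\in\HH$, we get $\mathcal T1_E=1_E\,\mathcal T1=1_E$. Thus $Z\subset\mathcal O$, and $x_0\in\mathcal O$.

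\emph{Conclusion.} Since $\Omega$ is connected, $\mathcal T=I$ and $\mathcal L_1=\mathcal L_2$. The differential expression
\[
f\mapsto-(c_j\beta_j)^{-1}\dive\bigl(\kappa_j\nabla(\beta_jf)\bigr)
\]
is therefore independent of $j$. It annihilates both $1/\beta_1$ and $1/\beta_2$. These functions agree in $\omega$ by Lemma~\ref{lem:inside} and Proposition~\ref{prop:reduction}, so $\beta_1=\beta_2$ by unique continuation. Then $c=\rho/\beta^2$, $\alpha=c\beta/a$ and $s_0=c-\alpha^2a$ agree. The principal symbols give $\kappa_1=\kappa_2$.
\end{proof}

\section{Finite element discretization and convergence of the reconstruction}
\label{sec:fem}

Let $\Omega$ be a polygon or polyhedron satisfying Assumption~G, and let $\lambda>0$, $\alpha>0$, $s_0\ge0$ be known constants. We use the discretization of \cite[Section 4]{Lee} on shape-regular meshes that resolve $\Gamma_D$. It consists of Taylor--Hood elements for the displacement and the total pressure, continuous piecewise linear functions $Q_h\subset Q$ for the fluid pressure, and dG(0) time stepping. As there, the Taylor--Hood pair is assumed to be inf-sup stable uniformly in $h$.

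Let $\mathcal P_{T,h}q$ be the Taylor--Hood approximation of the total pressure $\alpha q-\lambda\dive\mathcal Uq$, and put
\[
M_hq:=(s_0+\lambda^{-1}\alpha^2)q-\lambda^{-1}\alpha\,\mathcal P_{T,h}q .
\]
By \cite[Lemma 4.1]{Lee}, the form $(\cdot,M_h\cdot)_\Omega$ is symmetric and coercive on $Q_h$, uniformly in $h$. Stability and quasi-optimality of the mixed method give $M_hq_h\to Mq$ in $L^2(\Omega)$ whenever $q_h\to q$ in $L^2(\Omega)$ as $h\to0$. After elimination of the mechanical variables \cite[Lemma 5.5]{Lee}, the scheme reads $p_h^0=0$ and
\begin{equation}
\label{eq:scheme}
(d_tp_h^k,M_hq_h)_\Omega+(\kappa\nabla p_h^k,\nabla q_h)_\Omega=(\bar m_*^k,q_h)_\Omega\qquad\forall q_h\in Q_h .
\end{equation}
Here $d_t$ is the backward difference quotient with step $\Delta t$, and $\bar m_*^k$ is the mean of $m_*$ over the $k$th time interval. We write $p_{h,\Delta t}(\kappa)$ for the discrete solution, taken piecewise constant in time, and $p(\kappa)$ for the exact pressure.

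Let $\mathcal A$ be a compact subset of $L^1(\Omega)$ consisting of scalar conductivities with values in a fixed interval $[\kappa_-,\kappa_+]\subset(0,\infty)$. An example is the set of all such functions whose total variation is at most a given number.

\begin{theorem}
\label{thm:fem}
In the setting of this section, let $\kappa^\dagger\in\mathcal A$. Suppose that $h_n\to0$, that $\Delta t_n\to0$, and that the data $p_{C,n}$ converge to $p(\kappa^\dagger)$ in $L^2((0,T)\times\omega)$. Then
\[
J_n(\kappa):=\|p_{h_n,\Delta t_n}(\kappa)-p_{C,n}\|^2_{L^2((0,T)\times\omega)}
\]
attains its minimum on $\mathcal A$. Every sequence of minimizers converges to $\kappa^\dagger$ in $L^1(\Omega)$.
\end{theorem}

\begin{proof}
The matrices in \eqref{eq:scheme} depend continuously on $\kappa\in\mathcal A$, so minimizers exist. We claim that
\begin{equation}
\label{eq:conv}
\kappa_n\to\kappa\ \text{in }\mathcal A\quad\Longrightarrow\quad
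p_{h_n,\Delta t_n}(\kappa_n)\to p(\kappa)\ \text{in }L^2((0,T)\times\Omega),
\end{equation}
and likewise along subsequences.

Testing \eqref{eq:scheme} with $d_tp_h^k$ bounds the piecewise linear time interpolants in $H^1(0,T;L^2(\Omega))\cap L^\infty(0,T;Q)$. By the Arzel\`a--Ascoli and Rellich theorems, a subsequence converges in $C([0,T];L^2(\Omega))$ to some $p$ with $p(0)=0$. The piecewise constant solutions differ from the interpolants by $O(\Delta t_n)$ in $L^2((0,T)\times\Omega)$, so they have the same limit. Their gradients and difference quotients converge weakly in $L^2$ to $\nabla p$ and $\dot p$.

Given $q\in Q$, choose $q_n\in Q_{h_n}$ with $q_n\to q$ in $Q$. Then $M_{h_n}q_n\to Mq$ and $\kappa_n\nabla q_n\to\kappa\nabla q$ strongly in $L^2(\Omega)$. Passing to the limit in \eqref{eq:scheme} shows that $p$ solves \eqref{eq:reduced} with source $m_*$. Uniqueness of that solution proves \eqref{eq:conv}.

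Now let $\kappa_n$ minimize $J_n$. By \eqref{eq:conv}, $J_n(\kappa_n)\le J_n(\kappa^\dagger)\to0$. If $\kappa\in\mathcal A$ is a limit point of $(\kappa_n)$, then \eqref{eq:conv} gives $p(\kappa)=p(\kappa^\dagger)$ on $(0,T)\times\omega$. Corollary~\ref{cor:constant} yields $\kappa=\kappa^\dagger$. Since $\mathcal A$ is compact, the whole sequence converges.
\end{proof}

\end{document}
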